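# Overfitting in Nonlinear Sparse Signal Estimation via Iterative Hard Thresholding: Sharp Rates for Iterates and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether iterative hard thresholding (IHT) on the nonlinear least-squares loss can lose accuracy by running longer. The link function is known, and only its slope is bounded. For Gaussian noise in high dimensions, we show that the worst-case statistical error of the $t$-th iterate has exact order $\sigma\min\{1,\sqrt{ts\log d/n}\}$. The lower bound uses a smooth, nearly linear link and a nearly isometric design, with the algorithm started at the true signal. The iteration-free guarantee of Zhang, Yang and Wang (2018) therefore needs correction. In contrast, every stable fixed point has the optimal error $\sigma\sqrt{s\log d/n}$, whatever the curvature of the link. Hence, for continuous random designs, randomly initialized IHT is optimal whenever it converges. Finally, rounding the iterates restores the optimal statistical error at every iteration.

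## 1 Introduction

Much of the theory of sparse recovery has been extended from linear measurements to the model

$$Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\Theta^*\in\mathbb R^d$ has $s^*$ nonzero entries, the noise has scale $\sigma$, and the known link satisfies $0<a\le f'\le b$. Zhang et al. (2018) apply IHT, with truncation level $s\asymp s^*$, to the loss

$$\ell(\Theta)=\frac1{2n}\sum_{i=1}^n\big[Y_i-f(\langle X_i,\Theta\rangle)\big]^2. \tag{1.2}$$

Under restricted isometry and a step-size condition, their sparse-recovery theorem asserts that, with high probability and for some $\mu<1$,

$$\|\Theta^{(t)}-\Theta^*\|\le \mu^t\|\Theta^{(0)}-\Theta^*\|+C\sigma\sqrt{s^*\log d/n}\qquad\text{for all }t. \tag{1.3}$$

Should the last term be free of $t$? The noise enters the gradient through

$$\frac1n\sum_{i=1}^n\epsilon_i\,f'(\langle X_i,\Theta^{(t)}\rangle)\,X_i .$$

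For a linear link, this vector never changes. For a nonlinear link, each step reads new linear functionals of the same noise, and the earlier readings decide which ones. The iteration might therefore gradually learn the noise, although it retains only $s$ numbers between steps.

We show that this can happen, and we determine how fast. For Gaussian noise, the correct bound is

$$\|\Theta^{(t)}-\Theta^*\|\le \mu^t\|\Theta^{(0)}-\Theta^*\|+C\sigma\min\Big\{1,\sqrt{t\,s^*\log d/n}\Big\}, \tag{1.4}$$

and its last term is attained when $d$ exceeds a large power of $n$. Yet the iteration cannot settle stably at an overfitted point: every stable fixed point attains the rate in (1.3).

**Related Work.** IHT for linear models is analyzed by Blumensath and Davies (2009) and Jain et al. (2014), and the minimax rate is due to Raskutti et al. (2011). Yang et al. (2016) study (1.1) with an $\ell_1$ penalty. Later iteration-free guarantees control the gradient uniformly over the parameter, using either bounds on higher derivatives (Mei et al., 2018) or model-specific gradients under Gaussian designs (Chen et al., 2025; Chen and Maleki, 2026). Our lower bound shows that slope bounds alone cannot give such control at the optimal level. Deleting $f'$ from the update, as in Kakade et al. (2011), removes the adaptivity but no longer minimizes (1.2).

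A $\sqrt t$ loss from adaptive queries is familiar in adaptive data analysis, as is the protective effect of short descriptions (Blum and Hardt, 2015; Dwork et al., 2015). There the analyst has unrestricted memory. Abbe et al. (2021), Schliserman et al. (2024) and Livni (2024) design models or losses that make gradient descent store a discrete sample in its iterate. We borrow this idea. In our setting the loss must be (1.2), each observation sees the iterate through one scalar, and continuous noise is added to the stored digits at every step.

Dynamical stability has been linked to generalization in other models (Qiao et al., 2024; Tuci et al., 2026). Our argument for stable points is a discrete form of the Kac–Rice method; see Asgari et al. (2025) for its use with empirical risks. The passage from stable points to limits adapts Lee et al. (2016). Lemma A.2 is a tilted form of the marginal density bounds of Rudelson and Vershynin (2015) and Livshyts et al. (2016).

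**Summary of Contributions.** First, we give matching upper and lower bounds on the error of the $t$-th iterate. Second, we prove that stable fixed points, and hence generic limits, are optimal with no bound on $f''$. Third, we show that one rounding step repairs (1.3), and that rounding to any fixed grid, however fine, makes every halting point optimal up to the grid error.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf X$ for the $n\times d$ design matrix, and $S^*$ for the support of $\Theta^*$. For an index set $S$, the vector $v_S$ keeps only the entries in $S$, the matrix $\mathbf X_S$ keeps only the columns in $S$, and $\nabla_S\ell=(\nabla\ell)_S$. The projection onto a subspace $V$ is $P_V$. Throughout, $1\le s^*\le s\le d/3$ and $n\ge s\log d$.

**Organization.** We describe the algorithm in §2, state the results in §3, and conclude in §4. The upper bounds are proved in §A and the lower bounds in §B.

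## 2 Parameter Estimation via Exact and Rounded Hard Thresholding

Let $\mathrm{Trunc}(v,s)$ keep the $s$ entries of $v$ that are largest in magnitude, with ties broken by index. Let $\mathrm{Round}_h$ move each entry to a nearest multiple of $h$.

> **Algorithm 1.** Given $s$, a step size $\eta$ and an $s$-sparse $\Theta^{(0)}$, repeat for $t=0,1,\dots$
>
> 1. $\widetilde\Theta^{(t+1)}\leftarrow\Theta^{(t)}-\eta\nabla\ell(\Theta^{(t)})$.
> 2. $\Theta^{(t+1)}\leftarrow\mathrm{Trunc}(\widetilde\Theta^{(t+1)},s)$.
> 3. (Rounded version only.) $\Theta^{(t+1)}\leftarrow\mathrm{Round}_h(\Theta^{(t+1)})$.

Unless we say otherwise, IHT means Steps 1 and 2, which is the algorithm of Zhang et al. (2018).

For $f\in C^2$, we call $\widehat\Theta$ a *stable fixed point* if, for some set $S$ indexing $s$ largest entries of $\widehat\Theta-\eta\nabla\ell(\widehat\Theta)$ in magnitude,

$$\widehat\Theta=\big(\widehat\Theta-\eta\nabla\ell(\widehat\Theta)\big)_S\qquad\text{and}\qquad\|I-\eta\nabla^2_{SS}\ell(\widehat\Theta)\|\le1. \tag{2.1}$$

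## 3 Theoretical Results

We begin with the assumptions on the link, the design and the noise.

**Assumption 3.1.** The link is differentiable, with $0<a\le f'\le b$.

**Assumption 3.2.** There are $\rho_\pm>0$ such that $\rho_-\|v\|^2\le\|\mathbf Xv\|^2/n\le\rho_+\|v\|^2$ for all $(2s+s^*)$-sparse $v$. Moreover,

$$\mu:=\big(1+\sqrt{s^*/s}\big)\max\{1-\eta a^2\rho_-,\ \eta b^2\rho_+-1\}<1 .$$

The hypotheses of the sparse-recovery theorem of Zhang et al. (2018) imply this with $\mu<0.78$. Any ratio $\kappa_0=b^2\rho_+/(a^2\rho_-)$ is allowed if $\eta=1/(b^2\rho_+)$ and $s\ge\kappa_0^2s^*$. The design is fixed unless stated otherwise.

**Assumption 3.3.** The $\epsilon_i$ are i.i.d., with $\mathbb Ee^{v\epsilon_i}\le e^{\sigma^2v^2/2}$ for all $v$. They have a density $p(x)\le M\sigma^{-1}e^{-x^2/(2\sigma^2)}$, where $M\ge1$.

This covers Gaussian noise and every centered bounded noise with a bounded density. In the upper bounds, $C$ depends only on $a,b,\rho_\pm,\eta,\mu$ and $M$.

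**Theorem 3.4.** Under Assumptions 3.1–3.3, let $\Theta^{(0)}$ be independent of the noise. With probability at least $1-d^{-1}$, for all $t\ge1$,

$$\|\Theta^{(t)}-\Theta^*\|\le\underbrace{\mu^t\|\Theta^{(0)}-\Theta^*\|}_{\text{optimization error}}+\underbrace{C\sigma\min\big\{1,\sqrt{ts\log d/n}\big\}}_{\text{statistical error}} .$$

The next theorem shows that the statistical error is sharp when $s\asymp s^*$.

**Theorem 3.5.** For each $\gamma\in(0,1/10]$ there are $C_1,c_1>0$ with the following property. Let $s\ge2s^*$, $n\ge C_1s\log d$, $d\ge n^{C_1}$, $T\ge4$ and $\epsilon_i\sim N(0,\sigma^2)$. There exist an $s^*$-sparse signal, a design with $\rho_\pm=1\pm\gamma$, and a $C^\infty$ link with $|f'-1|\le\gamma$, for which IHT with $\eta=1$ and $\Theta^{(0)}=\Theta^*$ satisfies

$$\|\Theta^{(T)}-\Theta^*\|\ge c_1\sigma\sqrt{s^*/s}\,\min\big\{1,\sqrt{Ts\log d/n}\big\}$$

with probability at least $0.9$.

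Thus, in the worst case, the customary $T\asymp\log n$ iterations cost a factor $\sqrt{\log n}$. After about $n/(s\log d)$ iterations, consistency is lost. If the noise has no density, two iterations can suffice, even with an i.i.d. design and one link for all sample sizes.

**Proposition 3.6.** Let the $\epsilon_i$ be uniform on $\{-1,1\}$. For each $\gamma\in(0,1/10]$ there are a constant $C_2$ and a single $C^\infty$ link with $|f'-1|\le\gamma$ such that the following holds whenever $n\ge C_2s\log d$. There are a 1-sparse signal and a symmetric law on $[-2,2]$ such that, with probability at least $0.9$, a design with i.i.d. entries from this law has $\rho_\pm=1\pm\gamma$, and IHT with $\eta=1$ and $\Theta^{(0)}=\Theta^*$ satisfies $\|\Theta^{(2)}-\Theta^*\|\ge\gamma/2$.

**Remark 3.7.** When $s$ is a large multiple of $s^*$, both examples meet the link, design and step-size conditions of Zhang et al. (2018). Hence (1.3) does not follow from those conditions. The link in Theorem 3.5 depends on $T$ and on the design, though not on the noise. Both links have enormous curvature, and we do not suggest that they arise in applications.

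The next result holds for links of arbitrary curvature, including these.

**Theorem 3.8.** Let $f\in C^2$, and let Assumptions 3.1 and 3.3 hold.

(i) Under Assumption 3.2, with probability at least $1-d^{-1}$, every stable fixed point satisfies

$$\|\widehat\Theta-\Theta^*\|\le C\sigma\sqrt{s\log d/n}. \tag{3.1}$$

(ii) Let $\Theta^{(0)}=\mathrm{Trunc}(Z,s)$. Suppose that $\mathbf X$, $Z$ and the noise are independent, and that $\mathbf X$ and $Z$ have densities. Almost surely, if IHT converges, its limit is a stable fixed point.

In the setting of (ii), the probability that IHT converges to a point violating (3.1) is therefore at most $d^{-1}$ plus the probability that Assumption 3.2 fails. The rate (3.1) is minimax optimal for $s\asymp s^*\le\sqrt d$. The theorem does not assert that IHT converges.

For the rounded algorithm, neither a second derivative nor a random start is needed.

**Theorem 3.9.** Fix $h>0$. Under Assumptions 3.1–3.3, the rounded algorithm has the following properties with probability at least $1-d^{-1}$.

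(i) For every $s$-sparse $\Theta^{(0)}\in h\mathbb Z^d$ and every $t$,

$$\|\Theta^{(t)}-\Theta^*\|\le\Big(\frac{1+\mu}2\Big)^t\|\Theta^{(0)}-\Theta^*\|+C\sigma\sqrt{\frac sn\log\Big(d+\frac{\sigma}{h\sqrt n}\Big)}+Ch\sqrt s .$$

(ii) Every fixed point satisfies $\|\widehat\Theta-\Theta^*\|\le C\sigma\sqrt{s\log d/n}+Ch\sqrt s$.

By (i), any $h$ between $\sigma/(d\sqrt n)$ and $\sigma/\sqrt n$ restores (1.3), even for a data-dependent start. Part (ii) does not deteriorate as $h\to0$. A finer grid has order $h^{-s}$ candidates per support, but each is a fixed point with probability at most of order $h^s$. This cancellation also proves Theorem 3.8(i).

## 4 Conclusions

Under slope bounds alone, the squared error of IHT can grow by one multiple of the minimax risk per iteration, and no faster. Its stable fixed points remain optimal, and rounding makes the statistical error optimal along the whole trajectory.

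Two questions remain open. We have not treated the low-rank model, where the union bound over supports in Theorem 3.4 is unavailable. We also do not know whether the $\sqrt t$ growth can occur for a Gaussian design drawn independently of the link.

## A Proofs of the Upper Bounds

Replacing $f$ by $f(\sigma\,\cdot)/\sigma$ and rescaling $\Theta$ and $h$, we take $\sigma=1$ in both appendices. Put $W(\Theta)=\mathrm{diag}(f'(\mathbf X\Theta))$. For $|S|=s$, let $R(\Theta,S)$ be the norm of the projection of $\epsilon$ onto the column span of $W(\Theta)\mathbf X_{S\cup S^*}$.

### A.1 Three Lemmas

**Lemma A.1.** Let $\Theta$ be $s$-sparse, and let $S$ index $s$ largest entries of $\widetilde\Theta=\Theta-\eta\nabla\ell(\Theta)$ in magnitude. With $\beta=2\eta b\sqrt{\rho_+}$,

$$\|\widetilde\Theta_S-\Theta^*\|\le\mu\|\Theta-\Theta^*\|+\beta R(\Theta,S)/\sqrt n .$$

*Proof.* Let $J=S\cup S^*$. As in Jain et al. (2014), the entries in $J\setminus S$ are the smallest in $J$. If $J\ne S$, this gives

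$$\|\widetilde\Theta_{J\setminus S}\|^2\le\frac{|J|-s}{|J|-s^*}\|\widetilde\Theta_{J\setminus S^*}\|^2\le\frac{s^*}s\|\widetilde\Theta_J-\Theta^*\|^2 .$$

So in all cases $\|\widetilde\Theta_S-\Theta^*\|\le(1+\sqrt{s^*/s})\|\widetilde\Theta_J-\Theta^*\|$. By the mean value theorem,

$$\widetilde\Theta-\Theta^*=\Big(I-\frac\eta n\mathbf X^\top D\mathbf X\Big)(\Theta-\Theta^*)+\frac\eta n\mathbf X^\top W(\Theta)\epsilon,$$

where $D$ is diagonal with entries in $[a^2,b^2]$. For the first term, apply Assumption 3.2 on $J\cup\mathrm{supp}\,\Theta$. For the second, use $\|W(\Theta)\mathbf X_J\|\le b\sqrt{n\rho_+}$. ∎

**Lemma A.2.** Let $\bar p(x)=\prod_ip(x_i)$. Every affine subspace $\mathcal L\subset\mathbb R^n$ of codimension $k$ satisfies

$$\int_{\mathcal L}\bar p\le(2M)^k\exp\big(-\mathrm{dist}(0,\mathcal L)^2/2\big).$$

*Proof.* We use Ball's (1989) form of the Brascamp–Lieb inequality: if unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum c_iu_iu_i^\top=I$ on a Euclidean space $F$, then for integrable $h_i\ge0$,

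$$\int_F\prod_ih_i(\langle y,u_i\rangle)^{c_i}dy\le\prod_i\Big(\int h_i\Big)^{c_i}.$$

Write $\mathcal L=v+F$ with $v\perp F$, and set $g_i(x)=p(v_i+x)e^{v_i(v_i+x)}$. Assumption 3.3 gives $\int g_i\le e^{v_i^2/2}$ and $\sup g_i\le Me^{v_i^2/2}$. For $y\in F$, we have $\prod_ig_i(y_i)=e^{\|v\|^2}\bar p(v+y)$.

Take $c_i=\|P_Fe_i\|^2$, $u_i=P_Fe_i/\sqrt{c_i}$ and $h_i(x)=g_i(\sqrt{c_i}\,x)^{1/c_i}$. Since $c^{-c}\le e^{1-c}$,

$$\Big(\int h_i\Big)^{c_i}\le c_i^{-c_i/2}M^{1-c_i}e^{v_i^2/2}\le(2M)^{1-c_i}e^{v_i^2/2}.$$

An index with $c_i=0$ contributes the constant $g_i(0)$, which obeys the same bound. Now multiply over $i$ and use $\sum_i(1-c_i)=k$. ∎

**Lemma A.3.** Let $V$ be spanned by $v_1,\dots,v_k$, where each $v_j$ is a Borel function of $\langle v_1,\epsilon\rangle,\dots,\langle v_{j-1},\epsilon\rangle$. Then $\mathbb E\exp(\|P_V\epsilon\|^2/4)\le(8M)^k$.

*Proof.* The case $V=\mathbb R^n$, $k=n$ covers all $k>n$, so assume $k\le n$. Apply Gram–Schmidt, substituting a fresh direction whenever $v_j$ is redundant. This gives orthonormal $q_1,\dots,q_k$ whose span contains $V$. Each $q_j$ is a function of $y_1,\dots,y_{j-1}$, where $y_i=\langle q_i,\epsilon\rangle$. Complete these vectors to an orthonormal basis depending only on $y_1,\dots,y_k$.

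The map $\epsilon\mapsto(y_1,\dots,y_n)$ is a norm-preserving Borel bijection. By successive conditioning, it preserves the standard Gaussian measure. The Gaussian density depends only on the norm, so the map also preserves Lebesgue measure.

Hence the density of $(y_1,\dots,y_k)$ at $x$ is the integral of $\bar p$ over an affine subspace of codimension $k$ at distance $\|x\|$ from the origin. By Lemma A.2, the expectation is at most $(2M)^k(4\pi)^{k/2}\le(8M)^k$. ∎

### A.2 Proof of Theorem 3.4

Condition on $\Theta^{(0)}$. Fix $t$ and sets $S_1,\dots,S_t$ of size $s$. Consider the iteration forced to use these supports:

$$\Theta_0=\Theta^{(0)},\qquad \Theta_j=\big(\Theta_{j-1}-\eta\nabla\ell(\Theta_{j-1})\big)_{S_j}.$$

Step $j$ uses $\epsilon$ only through its inner products with the columns of $W(\Theta_{j-1})\mathbf X_{S_j\cup S^*}$. Lemma A.3 with $k\le2st$ and Markov's inequality give

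$$\mathbb P\big(R(\Theta_{t-1},S_t)^2>Cst\log d\big)\le d^{-3st}.$$

There are at most $d^{st}$ support sequences, and the actual run follows one of them. Summing over sequences and over $t$, the failure probability is at most $1/(2d)$.

Lemma A.3 with $V=\mathbb R^n$ also gives $R\le\|\epsilon\|\le C\sqrt n$, except with probability $1/(2d)$. Iterating Lemma A.1 finishes the proof. ∎

### A.3 Proof of Theorem 3.9

Put $\kappa=(1-\mu)/(2\beta)$ and $\bar h=h\sqrt n$.

**Lemma A.4.** With probability at least $1-d^{-1}$, the following hold for all $|S|=|S'|=s$ and all $\Theta\in h\mathbb Z^S$.

(a) $R(\Theta,S')^2\le\kappa^2n\|\Theta-\Theta^*\|^2+Cs\log(d+1/\bar h)$.

(b) If $\|\eta\nabla_S\ell(\Theta)\|\le2h\sqrt s$, then $R(\Theta,S)^2\le\kappa^2n\|\Theta-\Theta^*\|^2+Cs\log d$.

*Proof.* Let $w(\Theta)=\exp(-\kappa^2n\|\Theta-\Theta^*\|^2/4)$. Comparing sums with integrals in each coordinate gives

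$$\sum_{\Theta\in h\mathbb Z^S}w(\Theta)\le(1+C/\bar h)^s.$$

By Lemma A.3,

$$\mathbb E\sum_{S,S',\Theta}w(\Theta)e^{R(\Theta,S')^2/4}\le(8Md)^{2s}(1+C/\bar h)^s .$$

Markov's inequality gives (a), except with probability $1/(2d)$. If $\bar h\ge1$, then (a) implies (b).

Let $\bar h<1$, and let $E_{S,\Theta}$ be the event in the hypothesis of (b). For fixed $\Theta$, the vector $\nabla_S\ell(\Theta)$ is a constant minus $n^{-1}(W(\Theta)\mathbf X_S)^\top\epsilon$. The least singular value of $W(\Theta)\mathbf X_S$ is at least $a\sqrt{n\rho_-}$. So $E_{S,\Theta}$ confines the projection of $\epsilon$ onto the $s$-dimensional column span of this matrix to a ball of radius $C\bar h\sqrt s$. That ball has volume at most $(C\bar h)^s$.

By Lemma A.2, the projection defining $R(\Theta,S)$ has density at most $(2M)^{2s}e^{-\|x\|^2/2}$. Integrating over the ball and over the at most $s$ remaining coordinates gives

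$$\mathbb E\big[e^{R(\Theta,S)^2/4}\,\mathbf 1_{E_{S,\Theta}}\big]\le(C\bar h)^s.$$

Therefore

$$\mathbb E\sum_{S,\Theta}w(\Theta)e^{R(\Theta,S)^2/4}\,\mathbf 1_{E_{S,\Theta}}\le d^s(C\bar h)^s(1+C/\bar h)^s\le(Cd)^s .$$

A second use of Markov's inequality proves (b). ∎

Rounding moves an $s$-sparse vector by at most $h\sqrt s/2$. Since $\mu+\beta\kappa=(1+\mu)/2$, Lemma A.1 and (a) prove Theorem 3.9(i).

A fixed point with selected set $S$ lies in $h\mathbb Z^S$ and satisfies $\|\eta\nabla_S\ell\|\le h\sqrt s/2$. Lemma A.1 and (b) then prove (ii). ∎

### A.4 Proof of Theorem 3.8

**Part (i).** Let $\mathcal E_k$ be the event of Lemma A.4 with $h=1/k$. By Fatou's lemma, infinitely many $\mathcal E_k$ occur with probability at least $1-d^{-1}$. We work on that event.

Let $(\widehat\Theta,S)$ satisfy (2.1), and put $\Theta_k=\mathrm{Round}_{1/k}(\widehat\Theta)$. We have $\nabla_S\ell(\widehat\Theta)=0$ and $\|\eta\nabla^2_{SS}\ell(\widehat\Theta)\|\le2$. So for large $k$,

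$$\|\eta\nabla_S\ell(\Theta_k)\|\le(2+o(1))\|\Theta_k-\widehat\Theta\|\le2\sqrt s/k .$$

Thus Lemma A.4(b) applies to infinitely many $\Theta_k$. The function $R(\cdot,S)$ is continuous, because $W(\cdot)\mathbf X_{S\cup S^*}$ is continuous and has full column rank. Passing to the limit,

$$R(\widehat\Theta,S)\le\kappa\sqrt n\,\|\widehat\Theta-\Theta^*\|+C\sqrt{s\log d}.$$

Lemma A.1 now gives (3.1).

**Part (ii).** The pair $(\mathbf X,Y)$ has a density, so we may discard Lebesgue-null sets of such pairs. In particular, we may assume that every $\mathbf X_S$ with $|S|=s$ has rank $s$.

*Step 1: the support stabilizes.* Suppose $\Theta^{(t)}\to\widehat\Theta$, and let $S$ be selected infinitely often. Then $\mathrm{supp}\,\widehat\Theta\subset S$ and $\nabla_S\ell(\widehat\Theta)=0$.

For $S_0\subsetneq S$, consider the set $\{(\theta,Y)\in\mathbb R^{S_0}\times\mathbb R^n:\nabla_S\ell(\theta)=0\}$. The derivative of the constraint in $Y$ has rank $s$, so this is a $C^1$ manifold of dimension $|S_0|+n-s<n$. Its projection onto $Y$ is null. Hence, almost surely, $\mathrm{supp}\,\widehat\Theta=S$, and $S$ is selected at all late times. By continuity, $(\widehat\Theta,S)$ satisfies every requirement in (2.1) except possibly the norm bound.

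*Step 2: null sets have null preimages.* For $|S|=|S'|=s$, define $\Phi_{S,S'}:\mathbb R^S\to\mathbb R^{S'}$ by $\theta\mapsto(\theta-\eta\nabla\ell(\theta))_{S'}$. With $u=\mathbf X_S\theta$, its Jacobian is

$$\Big[I-\frac\eta n\mathbf X^\top\Gamma\mathbf X\Big]_{S'S},\qquad\Gamma=\mathrm{diag}\big(f'(u_i)^2+f''(u_i)(f(u_i)-Y_i)\big).$$

We claim that it is invertible for almost every $(\mathbf X,Y,\theta)$.

First let $S'=S$. The scaling $(\mathbf X_S,\theta)\mapsto(c\mathbf X_S,\theta/c)$ fixes $\Gamma$, and it makes the Jacobian singular for at most $s$ values of $c>0$. By Fubini's theorem, the singular set is null.

For general $S'$, the rows indexed by $S\cap S'$ are therefore independent almost everywhere. Each $\Gamma_{ii}$ is a nonzero affine function of $Y_i$, so $\Gamma\mathbf X_S$ has rank $s$ almost everywhere. Each row indexed by $j\in S'\setminus S$ is then a surjective linear function of the $j$-th column of $\mathbf X$, which enters no other row. Almost every choice of these columns completes a basis, proving the claim.

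By the inverse function theorem, for almost every $(\mathbf X,Y)$, all the maps $\Phi_{S,S'}$ pull null sets back to null sets.

*Step 3: unstable points attract a null set.* Let $\Phi=\Phi_{S,S}$ have a fixed point whose symmetric Jacobian $J$ satisfies $\|J\|>1$. Let $E$ be spanned by the eigenvectors with eigenvalue of modulus above one, and let $\Lambda$ be the least such modulus. Choose an open ball $U$ about the fixed point on which $\|D\Phi-J\|\le(\Lambda-1)/4$.

For $x,y\in U$, put $v=x-y$ and $v'=\Phi(x)-\Phi(y)$. If $\|P_{E^\perp}v\|\le\|P_Ev\|$, then

$$\|P_{E^\perp}v'\|\le\tfrac{\Lambda+1}2\|P_Ev\|\le\|P_Ev'\| .$$

So two orbits whose initial difference is a nonzero vector in $E$ cannot both stay in $U$. The set of points whose orbits stay in $U$ thus meets each translate of $E$ at most once, and is null.

Countably many such balls cover all unstable fixed points. By Steps 1 and 2, the initial points from which IHT converges to one of them lie in a countable union of null sets. The random start avoids this union almost surely. ∎

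## B Proofs of the Lower Bounds

We use a standard fact (Vershynin, 2010). If an $m\times d$ matrix has i.i.d. centered sub-Gaussian entries of unit variance, then after division by $\sqrt m$ its restricted isometry constant of order $k$ is at most $\delta$ with probability at least $1-2e^{-c\delta^2m}$, provided $m\ge C\delta^{-2}k\log d$. Here $c$ and $C$ depend only on the sub-Gaussian norm.

### B.1 Proof of Theorem 3.5

Write $\mathbf X=\sqrt nA$ and $\theta=\sqrt n\Theta$. The gradient step becomes

$$\theta\mapsto\theta+A^\top\mathrm{diag}(f'(A\theta))\,(Y-f(A\theta)).$$

In each round, the link will raise the weights of one block of rows. Truncation then selects the columns best correlated with the noise on that block. The indices of these columns are stored in remote digits of the true coordinates. In the last round, the link reads the stored indices and aligns its weights with the noise.

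#### Step 1: A reference design

Set

$$L=\sqrt{2\log d},\qquad\nu=10^{-4}\gamma,\qquad\lambda=1-\gamma/2,$$

$$B=\min\Big\{T-3,\Big\lfloor\frac n{C_1s\log d}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{n-s^*}{B+2}\Big\rfloor .$$

Then $B\ge1$ and $sL^2/m\le12/C_1$.

Take $s^*$ *control rows*, whose noise variables we call $\zeta_1,\dots,\zeta_{s^*}$, and blocks $I_1,\dots,I_{B+2}$ of $m$ rows each. Any remaining rows are zero. There are three kinds of columns, and unspecified entries are zero.

- *Register* $r\le s^*$ has entry $\sqrt\lambda$ in control row $r$. The registers form the true support.
- The *target* $A_0$ has independent uniform entries $\pm(Bm)^{-1/2}$ on $I_1\cup\dots\cup I_B$.
- The *probes* $A_j$, $1\le j\le d-s^*-1$, are split as evenly as possible into classes $G_{k,r}$, with $k\le B+2$ and $r\le s^*$. A probe in $G_k=\bigcup_rG_{k,r}$ has independent $N(0,1/m)$ entries on $I_k$.

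Put $\vartheta_j=(1+\gamma)\langle A_j,\epsilon\rangle$. Let $J_k$ index the $s-s^*$ largest $|\vartheta_j|$ in $G_k$. Let $H_k$ consist of the least index of each nonempty $J_k\cap G_{k,r}$. Define

$$\pi_k=\sum_{j\in J_k}\vartheta_jA_j,\qquad v=\sum_{k\le B}\sum_{j\in H_k}\mathrm{sign}(\vartheta_j)A_j .$$

**Lemma B.1.** For large $C_1$, with probability at least $0.97$ over $(A,\epsilon)$, the restricted isometry constant of $A$ of order $3s$ is at most $3\gamma/4$, and the following hold for all $k$.

- **(P1)** $|\langle A_j,\epsilon\rangle|\le(1+3\nu)L$ on $G_k$, and $|\langle A_j,\epsilon\rangle|\ge(1-2\nu)L$ on $J_k$.
- **(P2)** $|\vartheta_j\mathbf 1\{j\in J_k\}+\langle A_j,\epsilon-\pi_k\rangle|\le(1+4\nu)L$ on $G_k$.
- **(P3)** The inner products of $A_0$ with $\epsilon$, $\epsilon_{I_k}$ and $\pi_k$ have modulus at most $\nu L$. Also $\max_r|\zeta_r|\le L$.
- **(P4)** $\langle\mathrm{sign}(v),\epsilon\rangle\ge10^{-3}BL\sqrt{ms^*}$.

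*Proof.* We discard $O(n)$ events of probability $O(d^{-c})$ and $O(d)$ events of probability $O(e^{-cm}+d^{-2})$, where $c=c(\gamma)>0$. Their total probability tends to zero as $C_1\to\infty$.

*Isometry.* Each Gaussian block has isometry constant at most $\gamma/2$, as do the registers. Also $|\langle A_0,A_j\rangle|\le2L/\sqrt m$ for all probes. So the target adds at most $2L\sqrt{3s/m}\le\gamma/4$.

*(P1).* On every block, $\|\epsilon_{I_k}\|/\sqrt m\in[1-\nu,1+\nu]$, and the entries with $|\epsilon_i|\le3$ carry at least half of $\|\epsilon_{I_k}\|^2$. Condition on $\epsilon$, put $e=\epsilon_{I_k}/\|\epsilon_{I_k}\|$, and write

$$\sqrt mA_j=g_je+w_j,\qquad j\in G_k .$$

The $g_j$ are standard normal, the $w_j$ are standard normal on $e^\perp\subset\mathbb R^{I_k}$, and all are independent. Over all probes, $\max|g_j|\le(1+\nu)L$, except with probability $2d^{-2\nu}$. The number of $j\in G_k$ with $|g_j|\ge(1-\nu)L$ is binomial with mean at least $cd^\nu/(nL)\ge2n$. It is therefore at least $s$, except with probability $e^{-n/4}$. This proves (P1). In particular, $|\vartheta_j|\le2L$.

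*(P2).* Condition also on the $g_j$, which fixes $J_k$, $H_k$ and $\vartheta$. The quantity in (P2) differs from $\langle A_j,\epsilon\rangle$ by

$$\vartheta_j(1-\|A_j\|^2)\mathbf 1\{j\in J_k\}-\frac{g_j}m\sum_{l\in J_k\setminus\{j\}}\vartheta_lg_l-\frac1m\Big\langle w_j,\sum_{l\in J_k\setminus\{j\}}\vartheta_lw_l\Big\rangle .$$

The first term has modulus at most $\nu L/2$ by concentration of $\|A_j\|$, and the second at most $8sL^3/m$. In the third, the sum is independent of $w_j$ and has norm at most $4L\sqrt{ms}$. So that term has modulus at most $8L^2\sqrt{s/m}$, except with probability $2d^{-4}$. The total is at most $\nu L$ for large $C_1$.

*(P3).* Restricted to the support of $A_0$, each of the three vectors has norm at most $2\sqrt{Bm}$. They are independent of $A_0$, so Hoeffding's inequality applies. The bound on $\zeta_r$ is a Gaussian tail bound.

*(P4).* On $I_k$, for $k\le B$, the vector $v$ is a positive multiple of $Z+(\alpha-\langle Z,e\rangle)e$. Here $Z$ is conditionally standard normal on $\mathbb R^{I_k}$, and

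$$\alpha=|H_k|^{-1/2}\sum_{j\in H_k}|g_j|\in\big[(1-\nu)L\sqrt{|H_k|},\ 2L\sqrt s\big].$$

The function $\psi(x)=\langle\mathrm{sign}(Z+xe),e\rangle$ is nondecreasing. When $|\epsilon_i|\le3$, we have $\alpha|e_i|/2\le1$. Since $\mathbb P(|Z_i|\le x)\ge0.4x$ for $x\le1$,

$$\mathbb E\psi(\alpha/2)=\sum_i|e_i|\,\mathbb P(|Z_i|\le\alpha|e_i|/2)\ge\alpha/10 .$$

Hoeffding's inequality and a Gaussian tail bound give $\psi(\alpha/2)\ge\alpha/20$ and $\langle Z,e\rangle\le\alpha/2$, except with probability $O(d^{-c})$. Hence

$$\langle\mathrm{sign}(v),\epsilon_{I_k}\rangle\ge(1-\nu)^2L\sqrt{m|H_k|}/20 .$$

Without the conditioning, $J_k$ is a uniform subset of $G_k$ of size $s-s^*\ge s^*$. Each class occupies at most a fraction $2/s^*$ of $G_k$. A union bound over sets of classes gives

$$\mathbb P(|H_k|\le s^*/400)\le2^{s^*}200^{-s^*}\le0.01.$$

By Markov's inequality, with probability at least $0.98$, at least half of the blocks $k\le B$ have $|H_k|>s^*/400$. Summing over blocks proves (P4). ∎

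By Fubini's theorem, we can fix a matrix $A$ with this isometry bound for which (P1)–(P4) hold with probability at least $0.97$ over $\epsilon$. We may also assume that its Gaussian entries are nonzero and distinct in modulus.

Almost surely, there are then no ties among the $|\vartheta_j|$, and no entry of $\pi_k$ on $I_k$ vanishes. So there are $\varsigma>0$ and a bounded set $\mathcal K$ of noise vectors, of probability at least $0.95$, on which (P1)–(P4) hold and the following are all at least $\varsigma$:

- each $|\zeta_r|$;
- each $|(\pi_k)_i|$ with $i\in I_k$;
- the gap in $|\vartheta_j|$ between $J_k$ and $G_k\setminus J_k$.

#### Step 2: A code for the history

Let $k(t)$ denote the block to be boosted at time $t\in\{0,\dots,T-2\}$. Set $k(t)=t$ for $1\le t\le B$. Otherwise set $k(t)=B+1$ for even $t$ and $k(t)=B+2$ for odd $t$. Consecutive values differ, and $k(T-2)>B$.

For $2\le t\le T-2$, the *message* to register $r$ at time $t$ is $(j,\mathrm{sign}\,\vartheta_j)$ if $t-1\le B$ and $H_{t-1}\cap G_{t-1,r}=\{j\}$. Otherwise it is $\emptyset$. To the possible messages we assign the disjoint intervals

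$$E_{(j,\pm)}=\pm10^{-j}[1/4,9/4],\qquad E_\emptyset=[-10^{-d-1},10^{-d-1}].$$

The *history* of a register at time $t$ is its list of earlier messages. The histories at time $T-1$ determine $v$. Label all possible histories by distinct integers $\mathsf h\in[0,D)$, where $D=(2d+1)^T$, and give the empty history label $0$.

Put $K=\sum_{r\le s^*}D^{r-1}$ and $\omega=10^{-3}/(KT)$. Define integers $Q_t$ and radii $\varrho_t=\omega/(10DKQ_t)$ backwards in time. Start with $Q_{T-1}=1$, and for $t\ge1$ let $Q_t$ be a multiple of $Q_{t+1}$ with

$$3/Q_t\le10^{-d-2}\varrho_{t+1}. \tag{B.1}$$

For $2\le t\le T-1$ and integers $0\le l<Q_t$, define the codeword

$$c(t,\mathsf h,l)=\omega\Big(t+\frac{\mathsf h+l/Q_t}{4D}\Big).$$

The intervals of radius $\varrho_t$ about the codewords are disjoint and lie in $(\omega,\omega T)$. The integer $l$ will record the register's own noise, accurately enough to cancel it at the next step.

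We now define finitely many disjoint closed *cells* in $(\omega,1)$. Each carries a time $t$ and a number $F$. Write $l'=\lfloor lQ_{t+1}/Q_t\rfloor$.

- For $2\le t\le T-2$, each history $\mathsf h$ of length $t-2$, each $l$ and each message $\mathsf m$, take the cell $c(t,\mathsf h,l)+\varrho_tE_{\mathsf m}$. Set $F=c(t+1,\mathsf{hm},l')-l/Q_t$, where $\mathsf{hm}$ is $\mathsf h$ with $\mathsf m$ appended.
- For $t=1$, take one cell inside each nonempty interval $(l/Q_1,(l+1)/Q_1)\cap(\omega T,1)$, so that their total length exceeds $1-2\omega T$. Set $F=c(2,0,l')-l/Q_1$.

Decrease $\varsigma$ so that the points of the time-1 cells at distance at least $\varsigma$ from their endpoints have measure at least $1-3\omega T$.

#### Step 3: The final design and the link

Write $u_r=\sqrt\lambda\,\theta_r$ for the scaled coefficient of register $r$. Define the signal by $u_r=u^*:=10L$ for all $r$, with all other coefficients zero.

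Let $\xi\to0$ through values for which $u^*/\xi$ is an integer. Everything defined so far stays fixed. From now on, $O(\cdot)$ and $o(\cdot)$ refer to this limit and are uniform over the noise vectors considered.

We add two families of entries to $A$.

- Control row $r$ receives $\xi\varrho_{k+1}10^{-j}/L$ in each column $j\in G_{k,r}$ with $k\le B$.
- Block row $i$ receives $\tau_i\sqrt\lambda D^{r-1}$ in register column $r$, where $\tau_i=\xi^22^{-i}$.

For small $\xi$, the isometry constant stays below $\gamma$. If no probe or target coefficient is active on block row $i$, the argument of the link in that row is exactly $\tau_iU$, where $U=\sum_rD^{r-1}u_r$.

*The link near zero.* Choose smooth 1-periodic functions $\chi_i:\mathbb R\to[-1,1]$ with the following values. The sets involved are closed and disjoint modulo 1.

- On $\omega K[t-1/10,t+1/2]$, for $t=0$ and $2\le t\le T-2$, let $\chi_i=\mathbf 1\{i\in I_{k(t)}\}$.
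- On $[0.002,0.998]$, let $\chi_i=\mathbf 1\{i\in I_{k(1)}\}$.
- For each tuple $(\mathsf h_r)$ of histories of length $T-3$, take the interval of radius $\omega/(10D)$ about $\sum_rD^{r-1}c(T-1,\mathsf h_r,0)$. On it, let $\chi_i=\mathrm{sign}((A_0)_iv_i)$, where $v$ is the signed sum of the probes named by the tuple.

The centers in the last item are at least $\omega/(4D)$ apart, by uniqueness of base-$D$ expansions. Define

$$f'(\tau_iU)=1+\gamma\chi_i(U/\xi),\qquad U\in[8KL,12KL]. \tag{B.2}$$

These ranges of $\tau_iU$ are disjoint for different $i$. Interpolate $f'$ smoothly within $[1-\gamma,1+\gamma]$, returning to $1$ within distance $O(\xi^2)$ of zero.

*The link near $u^*$.* Let $\Lambda_t=(1-\lambda)^t/(1-(1-\lambda)^t)$, and let $\{\cdot\}$ denote the fractional part. For each integer $N$ with $\varsigma/4\le|N\xi|\le2L$, and each $y$ in a cell carrying $(t,F)$, define

$$f'\big(u^*+\xi(N+y)\big)=1+\xi\,\frac{F-\{(1-\lambda)N\}-(1-\lambda)y}{\lambda\Lambda_t\,N\xi}. \tag{B.3}$$

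The fraction is $O(1)$. For each such $N$, extend $f'-1$ smoothly to $y\in[0,1]$ so that it is $O(\xi)$, vanishes near both endpoints and has integral zero. A bump in the unused interval $(0,\omega)$ achieves the last requirement.

Set $f'=1$ elsewhere, and $f(0)=0$. For small $\xi$, the link is smooth and $|f'-1|\le\gamma$. Moreover, $f(x)=x+O(\xi^2)$ everywhere, and $f'(x)=1+O(\xi)$ for $|x|\ge\varsigma/2$.

#### Step 4: The trajectory

Put $z_r=\{\lambda\zeta_r/\xi\}$. As $\xi\to0$, these variables converge in total variation to independent uniform variables. So for small $\xi$, the following hold together with probability at least $0.9$:

- $\epsilon\in\mathcal K$;
- each $z_r$ lies in a time-1 cell, at distance at least $\varsigma$ from its endpoints;
- $\{\sum_rD^{r-1}z_r\}\in[0.003,0.997]$.

On this event, we prove three statements by induction for $1\le t\le T-1$.

- **(I1)** The support of $\theta^{(t)}$ consists of the registers and $J_{k(t-1)}$, with $\theta_j^{(t)}=\vartheta_j+o(1)$ on $J_{k(t-1)}$.
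- **(I2)** $u_r^{(t)}=u^*+(1-(1-\lambda)^t)\zeta_r+o(1)$.
- **(I3)** Modulo 1, $u_r^{(1)}/\xi=z_r+o(1)$. For $t\ge2$, the number $u_r^{(t)}/\xi$ is within $10^{-d-2}\varrho_t$ of $c(t,\mathsf h_r,\lfloor Q_tz_r\rfloor)$ modulo 1, where $\mathsf h_r$ is the history at time $t$.

*The registers.* Block rows change $u_r$ by only $O(\xi^2)$ per step. Since $f'(u^*)=1$, the first gradient step gives $u_r=u^*+\lambda\zeta_r+O(\xi^2)$, as required.

Now let $1\le t\le T-2$. The argument of the link in control row $r$ is $u^*+x$, where $x=u_r^{(t)}-u^*+\xi\iota$ and $\xi\iota$ is the contribution of the probes. We have $\iota=0$ if $t=1$ or the message is $\emptyset$. If the message is $(j,\pm)$, then

$$\iota=\varrho_t\sum_{j'\in J_{t-1}\cap G_{t-1,r}}10^{-j'}\theta^{(t)}_{j'}/L\ \in\ \pm\varrho_t10^{-j}[5/18,\,20/9],$$

because each $|\theta^{(t)}_{j'}|/L$ lies in $[1/2,2]$.

Write $x=\xi(N+y)$ with $N$ an integer and $y\in[0,1)$. By (I3), $y$ lies in the time-$t$ cell for $l=\lfloor Q_tz_r\rfloor$ and the correct history and message. By (I2), $N$ is in the range of (B.3), and $\zeta_r-x=\Lambda_tN\xi+o(1)$. The gradient step gives

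$$u_r^{(t+1)}=u_r^{(t)}+\lambda f'(u^*+x)(\zeta_r-x)+O(\xi^2).$$

This proves (I2) at time $t+1$. Substituting (B.3) and dividing by $\xi$,

$$\frac{u_r^{(t+1)}-u^*}\xi=(1-\lambda)(N+y)-\iota+\frac{\lambda\zeta_r}\xi+F-\{(1-\lambda)N\}-(1-\lambda)y+o(1).$$

Modulo 1, the right side is $F+z_r-\iota+o(1)$. Since $l'=\lfloor Q_{t+1}z_r\rfloor$, this is the next codeword plus the error $(z_r-l/Q_t)-\iota+o(1)$. The error has modulus below $3/Q_t$, so (B.1) proves (I3) at time $t+1$. The registers exceed $8L$, and we show next that they survive truncation.

*The other coordinates.* Let $0\le t\le T-2$. For $t\ge1$, the rows of $I_{k(t-1)}$ have arguments $(\pi_{k(t-1)})_i+o(1)$. These are bounded away from zero, so their weights $f'$ are $1+o(1)$.

Every other block row has argument $\tau_iU$ with $U\in[8KL,12KL]$. Modulo 1, $U/\xi$ lies in the set assigned to time $t$. For $t=0$ this holds because $U/\xi$ is an integer. For $t=1$ it holds by the choice of event. For $t\ge2$ it follows from (I3) and $K\varrho_t\le\omega/(10D)$. By (B.2), the weights are $1+\gamma$ on $I_{k(t)}$ and $1$ on the remaining blocks.

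Up to $o(1)$, the values before truncation are therefore as follows.

- A probe in $G_{k(t)}$ has value $\vartheta_j$. Its modulus is at most $2L$, and at least $(1+\gamma)(1-2\nu)L$ on $J_{k(t)}$.
- Every other probe has modulus at most $(1+4\nu)L$, by (P1) and (P2).
- The target has modulus at most $3\nu L$, by (P3).

Since $(1+\gamma)(1-2\nu)>1+4\nu$, truncation keeps exactly the registers and $J_{k(t)}$. This proves (I1) and completes the induction.

*The last step.* At time $T-1$, no probe is active on $I_1,\dots,I_B$. By (I3) and (B.2), these rows have weights $1+\gamma\,\mathrm{sign}((A_0)_iv_i)$. By (P3) and (P4), the target's value before truncation is

$$\langle A_0,\epsilon\rangle+\frac\gamma{\sqrt{Bm}}\langle\mathrm{sign}(v),\epsilon\rangle+o(1)\ge\frac{\gamma L\sqrt{Bs^*}}{2000}.$$

Since $s>s^*$, truncation keeps a largest entry outside the true support. Hence

$$\|\Theta^{(T)}-\Theta^*\|\ge\frac{\gamma L}{2000}\sqrt{\frac{Bs^*}n}.$$

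The theorem follows from $B\ge\min\{T/4,\ n/(2C_1s\log d)\}$. ∎

### B.2 Proof of Proposition 3.6

Fix $(n,d,s)$, and let $\Theta^*=qe_1$ for a positive integer $q$. Choose $100(nd)^2$ numbers $\alpha_k\in[1,1+\gamma/10]$ that are algebraically independent over $\mathbb Q$. Let the design entries be uniform on $\{\pm\alpha_k\}$.

Call a sample *good* if its design entries have distinct moduli, its restricted isometry constant of order $3s$ is at most $\gamma$, and $\|\mathbf X^\top\epsilon\|_\infty/n\le\gamma/(10\sqrt s)$. For large $C_2$, the sample is good with probability at least $0.9$.

We require $f(u)=u$ and $f'(u)=1$ at the points $\pm q\alpha_k$. For a good sample, we then have $\Theta^{(1)}=\Theta^*+\Delta$, where $\Delta=(\mathbf X^\top\epsilon/n)_S$, $1\in S$ and $\|\Delta\|\le\gamma/10$. Thus

$$u_i:=\langle X_i,\Theta^{(1)}\rangle=qX_{i1}+\frac1n\sum_{j\in S}\sum_{l=1}^nX_{ij}X_{lj}\epsilon_l .$$

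This is a rational polynomial in the $\alpha_k$, so its value determines its coefficients. Its square terms have coefficient $\epsilon_i/n$, and its linear term reveals $\mathrm{sign}(X_{i1})$. Hence the number $u_i$ determines $\epsilon_i\,\mathrm{sign}(X_{i1})$, consistently across all good samples. It also differs from every $\pm q\alpha_k$.

There are finitely many such numbers. By adding disjoint smooth bumps to the identity, we obtain a link with $|f'-1|\le\gamma$ that meets the earlier requirement and satisfies

$$f(u_i)=u_i,\qquad f'(u_i)=1+\gamma\epsilon_i\,\mathrm{sign}(X_{i1}).$$

For a good sample, it follows that

$$\widetilde\Theta^{(2)}_1-q=2\Delta_1+\frac\gamma n\sum_i|X_{i1}|-\frac1n\sum_if'(u_i)X_{i1}\langle X_i,\Delta\rangle\ge\gamma-4\|\Delta\|\ge\frac\gamma2 .$$

If truncation keeps the first coordinate, the error is at least $\gamma/2$. Otherwise it is at least $q\ge1$.

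Finally, all prescribed points have modulus in $[q-\sqrt s,\,2q+\sqrt s]$. Enumerate the triples $(n,d,s)$, and let $q$ grow fast enough that these windows are disjoint and tend to infinity. The bumps are then locally finite, so one smooth link serves every triple. ∎
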